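# Two successive measurements of the leftmost trapped fermion: real-time large deviations and a phase transition of order 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement on $N$ free fermions in the ground state of a one-dimensional harmonic trap finds all of them to the right of the center with probability $\approx 3^{-N^2/2}$. We ask what a second measurement of the leftmost fermion finds after a time $t$, and we prove closed formulas for the joint probability, at order $N^2$ in the exponent, in two cases. In the first, the same test is repeated after any time shorter than half a period. The additional cost then starts as $N^2t^{2/3}$, with $N\to\infty$ taken first. In the second, the delay is a quarter period and the second threshold $y$ is arbitrary, so that the smallest momentum is measured. This rate function has a phase transition of order $5/2$ at $y=\sqrt{15/2}$.

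*Introduction -* The positions of harmonically trapped free fermions at zero temperature are distributed as the eigenvalues of the Gaussian Unitary Ensemble (GUE). Pérez Castillo [1] used this correspondence to compute the large deviations of the $k$th leftmost fermion, extending results on the extreme eigenvalues [2] and on the index [3], and proposed testing them on Fermi gases. Such a test has a feature with no counterpart for a random matrix. A rare outcome changes the quantum state, and the new state then moves. How likely is the deviation to be seen a second time?

Le Doussal, Majumdar and Schehr [4] discussed the determinantal structure of successive measurements on trapped fermions. Real-time return probabilities of free fermions were computed in [5,6], and density profiles just after a rare charge measurement in [7]. We know of no earlier calculation of a large deviation function for two such measurements separated by unitary evolution.

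The obstacle is that amplitudes interfere, so the problem is not a Coulomb gas with positive weight. We reduce it to a complex version of the Cauchy two-matrix model, whose real version has a three-sheeted spectral curve [8]. We then locate a saddle contour in the complex plane, following the idea of Stahl and of Gonchar and Rakhmanov [9]. Our contour starts on the boundary of its domain and sometimes runs along it, so we prove directly that no exponential cancellation occurs.

*Setting and summary of results -* We set the mass and the frequency to $1$, and $\hbar=1/N$. The ground state is
$$\Psi_0\propto\prod_{i<j}(x_i-x_j)\,e^{-N\sum_i x_i^2/2},$$
and its density tends to the semicircle on $[-\sqrt2,\sqrt2]$. Let $\mathcal U_t$ be the evolution in the trap, whose period is $2\pi$. Let $\Pi_y$ be the projection onto $\{\min_i x_i>y\}$; it describes a yes/no test that records nothing else. We study
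$$\mathcal P_N(t,y)=\|\Pi_y\,\mathcal U_t\,\Pi_0\Psi_0\|^2 .$$
This is the probability that the leftmost fermion is found beyond $0$ at time $0$ and beyond $y$ at time $t$. The symbol $\approx$ means equality up to a factor $e^{o(N^2)}$ at fixed $t,y$. The first outcome alone has probability $\approx3^{-N^2/2}$ [2].

**Theorem 1.** For $0<t<\pi$, let $\phi\in(0,\arcsin\sqrt{5/6})$ be the unique solution of
$$t=4\phi-\arctan(4\tan\phi).\tag{1}$$
Then
$$\mathcal P_N(t,0)\approx\left(\frac{5-6\sin^2\phi}{15}\right)^{N^2/2}.\tag{2}$$

A quarter period turns momenta into positions. Thus $\mathcal P_N(\pi/2,y)$ is the probability of finding all positions positive and then all momenta larger than $y$. Put
$$A=24m^2-8m-1,\qquad J=8m^2+4m+3,\qquad y_c=\sqrt{15/2}.$$

**Theorem 2.** For every real $y$, $\mathcal P_N(\pi/2,y)\approx e^{-N^2\Theta(y)}$, where $\Theta$ is as follows. For $y\le y_c$, let $m\in(0,1]$ be the unique solution of $y=A/\sqrt{2mJ}$. Then
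$$\Theta(y)=\frac12\ln J+\frac{4mA\,(1+12m^2-8m^3)}{J^2}.\tag{3}$$
For $y\ge y_c$, let $K=\frac4{15}\big(y-\sqrt{y^2-y_c^2}\big)$. Then
$$\Theta(y)=\frac12\ln\frac8{K^2}+\frac{yK(10-yK)}{12}.\tag{4}$$

Uniqueness holds because both parametrizations are increasing. Indeed $dt/d\phi=60\sin^2\phi/(1+15\sin^2\phi)$, and $dy/dm$ has the sign of $192m^4+256m^3+240m^2-16m+3>0$.

*Asymptotics -* For small $t$, Eq. (1) gives $t\sim20\phi^3$. Given the first outcome, the probability of repeating it is therefore $\approx e^{-N^2\vartheta(t)}$, with
$$\vartheta(t)=-\tfrac12\ln\big(1-\tfrac65\sin^2\phi\big)\sim\tfrac35\,(t/20)^{2/3}\qquad(t\to0).$$
At $t=\pi/2$ we have $\sin^2\phi=(2+\sqrt{10})/12$. All positions and then all momenta are thus found positive with probability
$$\mathcal P_N(\pi/2,0)\approx\Big(\frac{8-\sqrt{10}}{30}\Big)^{N^2/2}.$$

The tails of $\Theta$ are $\Theta(y)-\frac12\ln3\sim1/(27y^2)$ as $y\to-\infty$, and $\Theta(y)=\ln y+\frac32\ln2+\frac34+o(1)$ as $y\to+\infty$. In particular, after the first measurement, a lower bound on the momenta has a cost of order $N^2$ however negative the threshold is.

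At $y_c$, both (3) and (4) give $\Theta=\frac12\ln15+\frac43$, $\Theta'=4/(3y_c)$ and $\Theta''=-8/15$. The branch (3) extends analytically through $y_c$, whereas (4) satisfies
$$\Theta''(y)=-K^2=-\tfrac{16}{225}\Big(y-\sqrt{y^2-y_c^2}\Big)^2 .$$
Hence $\Theta$ is $C^2$ and has a one-sided singularity $(y-y_c)^{5/2}$. This is the exponent of the critical planar matrix integrals [10], and it differs from the third-order transition of the extreme eigenvalues [11].

*Derivation -* We write $\mathbb H$ and $\mathbb H_-$ for the upper and lower half-planes. Steps 1 and 2 bound $\mathcal P_N$ in terms of a suitable contour. Steps 3 to 5 construct the contour, and Step 6 shows that the bounds agree.

*1. A Gram determinant.* Put
$$\tau=\cot t-i,\qquad \eta=y/\sin t,\qquad V(z)=i\big(\tau z^2/2-\eta z\big).$$
For a polynomial $p$, let $P=pe^{-NV}$ and
$$Y(z)=\frac1{2\pi i}\int_0^\infty\frac{P(w)}{w-z}\,dw,\qquad z\in\mathbb H_- .$$
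Let $\|p\|$ be the norm of $Y$ in the Hardy space $H^2(\mathbb H_-)$. By Plancherel's theorem,
$$\|p\|^2=\frac1{2\pi}\int_0^\infty\Big|\int_0^\infty P(w)e^{ikw}dw\Big|^2dk .$$
By Mehler's formula, with final position $y+k\sin t/N$, this is the squared norm on $(y,\infty)$ of the orbital $p(x)e^{-Nx^2/2}1_{x>0}$ evolved for time $-t$. The sign of $t$ does not matter, since $\Pi_0\Psi_0$ is real.

All our states are Slater determinants, so
$$\mathcal P_N=D_N/D_N^0,\qquad D_N=\prod_{n<N}h_n .$$
Here $D_N$ is the Gram determinant of $1,z,\dots,z^{N-1}$ for $\|\cdot\|$, and $h_n$ is the minimum of $\|p\|^2$ over monic $p$ of degree $n$. The normalization is $D_N^0=\prod_{n<N}\sqrt{\pi/N}\,n!/(2N)^n$, which gives
$$N^{-2}\ln D_N^0\to-\tfrac34-\tfrac12\ln2.\tag{5}$$

*2. Bounds from a contour.* Let $\gamma\subset\overline{\mathbb H}$ be a simple, piecewise $C^1$ path that leaves $0$ vertically and ends by running along the positive axis. Assume that $\gamma\cap\mathbb R$ has finitely many components. Let $\Sigma$ be a compact initial arc of $\gamma$, carrying a positive measure $\mu$ of mass $s$ whose potential $U(z)=\int\ln|z-w|\,d\mu(w)$ is continuous. For a constant $\ell$, put
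$$\Phi=U-\operatorname{Re}V+\ell,\qquad G(z)=U(z)-U(\bar z).$$
Note that $G\le0$ on $\mathbb H$ and $G=0$ on $\mathbb R$.

We call these data a *saddle contour of mass $s$* if the following hold.

- (S1) $\Phi+G=0$ on $\Sigma$, and $\Phi+G<0$ on $\gamma\setminus\Sigma$.
- (S2) Near each point of $\Sigma\cap\mathbb H$, with finitely many exceptions, there are harmonic functions $W_\pm$ with $\nabla(W_+-W_-)\neq0$ such that $\Sigma=\{W_+=W_-\}$, $\Phi=\max W_\pm$ and $-G=\min W_\pm$.
- (S3) Near each point of $\Sigma\cap\mathbb R$, with finitely many exceptions, the function equal to $\min(\Phi,-G)$ above the axis and to $\Phi$ below it is superharmonic.

Define $E=s\ell+\int\operatorname{Re}V\,d\mu$.

**Lemma.**

(a) A saddle contour of mass $1$ gives $\limsup N^{-2}\ln D_N\le-E$.

(b) A saddle contour of mass $s$ gives $\liminf N^{-1}\ln h_{\lfloor sN\rfloor}\ge-2\ell$.

(c) There is a constant $C_0$ such that $h_n\ge e^{-C_0N}$ for all $n<N$.

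*Proof of (a).* Move the integration defining $Y$ to $\gamma_N=[0,i/N]\cup(\gamma+i/N)$. Expand the exterior product of the $N$ transforms, and apply the triangle inequality and Cauchy's determinant formula. This gives
$$\sqrt{D_N}\le\frac1{N!}\int_{\gamma_N^N}e^{-\frac12\sum_{i\ne j}L(w_i,w_j)}\prod_i\frac{e^{-\operatorname{Re}V(w_i)}|dw_i|}{\sqrt{4\pi\operatorname{Im}w_i}},$$
where
$$L(w,w')=\ln\frac{|w-\bar w'|}{|w-w'|^2}+\operatorname{Re}V(w)+\operatorname{Re}V(w').$$
The one-body measure has total mass $O(\sqrt N)$. With the value $+\infty$ on the diagonal, $L$ is lower semicontinuous, and it is confining along these contours. The usual truncation argument for Fekete points [12] gives
$$\liminf_N\ \min_{\gamma_N^N}N^{-2}\sum_{i\ne j}L(w_i,w_j)\ge\inf_\nu\iint L\,d\nu\,d\nu,$$
the infimum being over probability measures on $\gamma$.

The interaction in $L$ is the sum of the logarithmic kernel and the Green kernel of $\mathbb H$. Both are nonnegative on differences of probability measures of finite energy. Moreover $\iint L\,d\mu\,d\mu=E$, and
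$$\iint L\,d\nu\,d\nu-E\ge-2\int(\Phi+G)\,d\nu\ge0$$
by (S1). This proves (a).

For the other two parts we use a notation. If $f_N$ are holomorphic and locally $e^{O(N)}$, set
$$[f](z)=\limsup_{N\to\infty,\ z'\to z}N^{-1}\ln|f_N(z')| .$$
This function is subharmonic or identically $-\infty$, and $[f\pm g]\le\max([f],[g])$. The facts about subharmonic functions used below are in [13].

*Proof of (c).* If (c) fails, there are polynomials of degree less than $N$ with $\max_{|z|=1}|p|=1$ and $N^{-1}\ln\|p\|\to-\infty$ along a subsequence. By contour deformation, $Y$ continues to the universal cover of $\mathbb C\setminus\{0\}$, where it is locally $e^{O(N)}$. We have $[Y]=-\infty$ on $\mathbb H_-$, hence on the whole cover. Since $P$ is a difference of two branches of $Y$, we get $[P]=-\infty$ on the unit circle, a contradiction.

*Proof of (b).* Let $p$ be monic of degree $n=\lfloor sN\rfloor$. The maximum principle outside $\Sigma$, applied to $|p|e^{-nU/s}$, bounds $\max_\Sigma|p|e^{-NU}$ below by a positive constant. Rescale $p$ so that this maximum equals $e^{N\ell}$. Then $|P|\le e^{N\Phi}$ everywhere, with equality somewhere on $\Sigma$. It suffices to prove $\|p\|\ge e^{-o(N)}$ for the rescaled polynomials.

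Suppose instead that $\|p\|\le e^{-\delta N}$ along a subsequence, for some $\delta>0$. Define $Y$ off $\gamma$ by integrating along $\gamma$. Its branches $Y_\pm$ continue across $\gamma\setminus\{0\}$, and $Y_+-Y_-=P$.

On $\mathbb H_-$ we have $[Y]\le-\delta$. A half-plane is non-thin at its boundary points, so the branch continued from $\mathbb H_-$ satisfies the same bound on $\mathbb R\setminus\{0\}$. Define
$$M=\begin{cases}\max\big([P]-\Phi,\ [Y]+G,\ -\delta/2\big)&\text{on }\mathbb H\setminus\gamma,\\ \max\big([P]-\Phi,\ -\delta/2\big)&\text{on }\mathbb H_- .\end{cases}$$
This function is subharmonic and bounded above. It extends subharmonically across $\gamma\cup\mathbb R$, apart from finitely many points, for the following reasons.

- Near $\mathbb R\setminus\gamma$ we have $[Y]+G<-\delta/2$, so this term is inactive.
- Near $\gamma\setminus\Sigma$ we have $[P]+G\le[P]-\Phi$, so changing the branch of $Y$ does not change $M$. On real parts of $\gamma\setminus\Sigma$ the term $[Y]+G$ is then inactive.
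- Near a real part of $\Sigma$, $Y$ equals $P$ plus the branch from below. So $M$ is the maximum of $-\delta/2$ and of $[P]$ minus the superharmonic function in (S3).
- Near $\Sigma\cap\mathbb H$, label $W_\pm$ so that $-G=W_\pm$ on the side where $Y=Y_\pm$. From $Y_+-Y_-=P$ and (S2), on both sides,
$$M=\max\big([Y_+]-W_+,\ [Y_-]-W_-,\ -\delta/2\big).$$

Isolated singularities are removable, and a subharmonic function on $\mathbb C$ that is bounded above is constant. Thus $M\equiv M_0$. The inequality $[P]\le\Phi+M_0$ holds almost everywhere, hence everywhere. Our normalization then gives $M_0\ge0$.

At a nonexceptional point of $\Sigma$ close to $0$, one of the functions $[Y_\pm]-W_\pm$ attains its maximum $M_0$, so it is locally constant. Therefore $[Y]+G\equiv M_0$ on the adjacent component of $\mathbb H\setminus\gamma$. This component borders real points close to $0$ that are not on $\gamma$. Near them $[Y]+G<-\delta/2$, a contradiction. ∎

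*3. The spectral curve.* Take parameters $0<\phi\le\pi/2$, $K>0$, $\kappa>0$ and $\rho\in\mathbb R$. Write $a=\cos\phi$, $\sigma=\sin\phi$ and $m=\sigma^2$. Define
$$q(u)=u^2-2au+1,\qquad T(u)=uq(u),\qquad S(u)=\int_0^uv^2\big[\kappa q(v)+\rho(av+2m-1)\big]dv,$$
$$z=\frac K{T(u)},\qquad \xi=zS(u),\qquad\zeta=\frac{u-e^{i\phi}}{u-e^{-i\phi}} .$$
Direct integration gives
$$S(e^{-i\phi})=-a\Big[\frac{\kappa A}{30}+\frac{\rho(1+8m^2)}{12}\Big]-i\sigma^3\Big[\frac{2\kappa(5-6m)}{15}+\frac{\rho(1-2m)}3\Big].$$
We impose
$$S(e^{-i\phi})=\tau,\qquad K\rho=-2\eta,\qquad K^2(2\kappa+\rho)=8\sigma s.\tag{6}$$
Substitution verifies the following solutions. For (I), use that $e^{-4i\phi}(a+4i\sigma)=-aA-4i\sigma^3(5-6m)$ has argument $-t$ by (1).

**(I)** For $y=0$, take $\phi$ from (1), and
$$\rho=0,\qquad\kappa=\frac{15}{2\sigma^3(5-6m)},\qquad K^2=\frac{8m^2s(5-6m)}{15}.$$

**(II)** For $t=\pi/2$ and $y<y_c\sqrt s$, take $m$ from $y/\sqrt s=A/\sqrt{2mJ}$, and
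$$\kappa=\frac{5(1+8m^2)}{4\sigma^3},\qquad\rho=-\frac A{2\sigma^3},\qquad K^2=\frac{8m^2s}J .$$

**(III)** For $t=\pi/2$ and $y\ge y_c\sqrt s$, take $m=1$, and
$$K=\tfrac4{15}\Big(y-\sqrt{y^2-y_c^2s}\Big),\qquad\kappa=\frac{5y}K-\frac{15}2,\qquad\rho=-\frac{2y}K .$$

For $y>0$, (II) and (III) join continuously at $s_c=y^2/y_c^2$.

Differentiation shows that $\xi\,dz=d\Omega$, where
$$\Omega=\tfrac12z\xi-\tfrac\eta2\,(z-K/u)+is\ln\zeta.\tag{7}$$
The function $W=\operatorname{Im}\Omega$ is single valued and satisfies $W(\bar u)=-W(u)$. Since $KS'/T'=K\rho/2$ at $u=e^{-i\phi}$, near that point
$$\xi=\tau z-\eta+\frac{is}z+O(z^{-2}),\qquad W=-\operatorname{Re}V+s\ln|z|+\ell+o(1),\tag{8}$$
with
$$\ell=\frac s2+\frac{\eta K\sigma}2+s\ln\frac{4m}K.\tag{9}$$
Near $u=\infty$, which lies over $z=0$,
$$W=\tfrac35\kappa K^2\operatorname{Im}(1/u)+O(u^{-2}).\tag{10}$$

We need two derivatives of $W$. Along rays $|z|=r$, Eq. (7) gives
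$$2W-r\partial_rW=2s\ln|\zeta|-\eta\operatorname{Im}(z-K/u).\tag{11}$$
At fixed $z,t,y$, and for $s\neq s_c$,
$$\partial_sW=\ln|\zeta|.\tag{12}$$
This is an analogue of the mass derivative of equilibrium measures [14]. To prove it, note that $\partial_s\xi|_z\,dz=(\partial_s\xi\,\partial_uz-\partial_sz\,\partial_u\xi)\,du$ is regular at $u=0$ and $u=\infty$. By (8), its only poles are those of $i\,d\ln\zeta$, with the same principal parts. The two differentials therefore coincide, and both sides of (12) vanish for real $u$.

The cubic $T(u)=K/z$ has two roots in $\mathbb H_-$ when $z\in\mathbb H$, and one when $z\in\mathbb H_-$. For $z\in\mathbb H$, let $D$ be the difference of $W$ at those two roots. It is defined up to sign, and $|D|$ is subharmonic on $\mathbb H$ and continuous on $\overline{\mathbb H}$. Locally $D=\operatorname{Im}F$, where
$$F'(z)=z\,(u-u')\,\mathcal N(w),\qquad\mathcal N(w)=\frac{S(u)-S(u')}{u-u'}.\tag{13}$$
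Here $w$ is the third root. Since $u+u'=2a-w$ and $uu'=q(w)$, the function $\mathcal N$ is a quartic polynomial.

The nonzero branch points lie over the zeros of $T'=3u^2-4au+1$.

- If $m>1/4$, there is one branch point $b\in\mathbb H$. The real part of $T$ there is $\frac{2a}3(1-\frac89a^2)$, so $\operatorname{Re}b>0$ when $a>0$.
- If $m\le1/4$, the branch points are real, $0<b_1\le b_2$. All three roots are real exactly over $[b_1,b_2]$.

*4. Signs on the axes.* **Real axis.** For real $x$ with a nonreal root $u_1\in\mathbb H_-$, write $\Phi(x)=W(u_1)$, so that $|D|=|\Phi|$. We claim the following on $(0,\infty)$.

- If $m>1/4$, then $\Phi$ has a single zero $x_+$. It is simple, and the sign changes there from $+$ to $-$.
- If $m\le1/4$, then $\Phi>0$ on $(0,b_1)$ and $\Phi<0$ on $(b_2,\infty)$. Also $\mathcal N>0$ at all roots over $[b_1,b_2]$.

For $\eta\ge0$, Eq. (11) shows that $\Phi/x^2$ is strictly decreasing outside $[b_1,b_2]$, with negative derivative. It goes from $+\infty$ to $-1/2$, by (10) and (8). If $m\le1/4$, we are in case (I), and $S'=\kappa u^2q$ is positive for $u>0$. This proves the claim.

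For $\eta<0$ we are in case (II). Then $4\sigma^3\mathcal N(w)=\sum_jn_j(w-a)^j$, with
$$n_0=m(1+7m-12m^2+8m^3),\qquad n_1=-4am(1-m+4m^2),$$
$$n_2=1+2m-12m^2,\qquad n_3=4am(1-4m),\qquad n_4=-1-8m^2 .$$
A quartic with four real roots satisfies Newton's inequality $n_1^2\ge\frac83n_0n_2$. It also satisfies $n_2^2-3n_1n_3+12n_0n_4\ge0$, this invariant being a sum of squares of products of root differences.

The first inequality fails for $m\le1/8$, where $n_1^2\le2m$ and $n_0n_2\ge m$. The second fails for $m\ge1/8$, because its left side equals $1-8m-56m^2-288m^3$. So $\mathcal N$ has at most two real roots, counted with multiplicity. Since $\mathcal N(0)=1/\sigma>0$ and $n_4<0$, exactly one is positive.

Now $\Phi'(x)=x\,(\operatorname{Im}u_1)\,\mathcal N(w)$, and the real root $w>0$ decreases with $x$. Thus $\Phi$ first increases and then decreases. If $m\le1/4$, then $\Phi(0)=\Phi(b_1)=0$, so the positive root of $\mathcal N$ lies over $(0,b_1)$. The claim follows.

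**Imaginary axis, case (III).** Here $b=i\frac{3\sqrt3}2K$. Over $(0,b)$ the two lower roots are $u$ and $-\bar u$, so $D=0$ by symmetry.

Over $z=ir$ the third root is $i\omega$, where $\omega>1$ decreases with $r$ and equals $2/\sqrt3$ at $b$. One finds
$$\mathcal N(i\omega)=1-\tfrac\kappa5\,\omega^2(\omega^2-1).$$
We have $\kappa\ge45/4$, with equality only at $s=s_c$. Hence $\mathcal N<0$ over $(0,b)$.

Above $b$ the lower roots are $u_1=-ig_1$ and $u_0=-ig_0$, with $0<g_0<g_1<1$. With the sign $D=W(u_1)-W(u_0)$, Eq. (13) gives $\partial_rD=r(g_1-g_0)\mathcal N$. So $D<0$ just above $b$ if $s<s_c$. If $s=s_c$, then $D\ge0$ on the whole positive imaginary axis.

**Imaginary axis, $a>0$.** We claim that $D$ does not vanish there. Put $\nu=K/r$. No root of $T(u)=-i\nu$ is purely imaginary. By the behavior as $r\to0$, there is one root $u_1$ in the fourth quadrant and one root $u_0$ in the third.

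Write a root as $u=\alpha-ig$, and put $k=a/\alpha$. The real and imaginary parts of $q(u)=-i\nu/u$ give
$$\nu=2g(1-k)|u|^2,\qquad 1=(3-2k)g^2-(1-2k)\alpha^2 .$$
Thus $0<k<1$ at $u_1$, while $k<0$ at $u_0$. Set
$$h=\frac{q(\alpha)+g^2}g=2g(2-k),\qquad j=\operatorname{Im}\frac1u=\frac g{|u|^2}.$$
Substitution yields
$$8\nu-h^3+4h=8gk\big[(3-2k)\alpha^2+(1-k)(3-k)g^2\big],$$
$$(2j\nu-1)\sqrt{2j/\nu}=\frac{1-2k}{\sqrt{1-k}} .$$
The first right side has the sign of $k$. The second exceeds $1$ exactly when $k<0$. For fixed $\nu$, each of the conditions $h^3-4h>8\nu$ and $(2j\nu-1)\sqrt{2j/\nu}>1$ defines a half-line unbounded above. So both $h$ and $j$ are larger at $u_0$ than at $u_1$. Since $|\zeta|^2=(h+2\sigma)/(h-2\sigma)$, we obtain
$$|\zeta(u_1)|>|\zeta(u_0)|,\qquad\operatorname{Im}(1/u_1)<\operatorname{Im}(1/u_0).\tag{14}$$

Take $D=W(u_1)-W(u_0)$. For $\eta\le0$, Eqs. (11) and (14) show that $D/r^2$ decreases to its limit $1/2$. For $\eta>0$ we have $s>s_c$, and (12) and (14) show that $D$ has strictly increased from its nonnegative value at $s_c$. In both cases $D>0$.

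*5. Construction of the contour.* Suppose first that $a>0$, and consider the zero set of $D$ in the open first quadrant. It is a union of analytic arcs with finitely many vertices and no free ends in the interior. It contains no cycle, by the maximum principle. Step 4 shows that it can reach the boundary only at $0$, at $\infty$, and at $x_+$ or on $[b_1,b_2]$.

At most one arc ends at each of $0$, $\infty$ and $x_+$. This follows, respectively, from (10), from (8) and from the simplicity of the zero. By (10), the zero arc at $0$ is vertical there.

- **$m>1/4$.** At least three arcs leave $b$, since $F$ can be taken to be $(z-b)^{3/2}$ times a holomorphic function. So there are exactly three, they end at $0$, $x_+$ and $\infty$, and there are no other vertices or arcs. Let $\Sigma$ be the arc from $0$ to $b$. Continue $\gamma$ from $b$, between the other two arcs, to a point of $(x_+,\infty)$, and then along the axis.

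- **$m<1/4$.** Let $v_1<v_2<v_3$ be the roots over $(b_1,b_2)$. By Step 4, $\xi(v_1)<\xi(v_2)<\xi(v_3)$, and $\xi(v_1)<\xi(v_3)$ also at the endpoints. Just above the interval the lower roots continue $v_1$ and $v_3$. So $D=W(v_3)-W(v_1)$ increases in the vertical direction there. It vanishes on the interval and is negative on the axis on either side. Hence exactly one arc leaves $b_1$ and one leaves $b_2$. They cannot join, by the maximum principle. By planarity they end at $0$ and $\infty$ respectively, and they contain no vertex. Let $\Sigma$ be the arc from $0$ to $b_1$ followed by $[b_1,b_2]$, and continue $\gamma$ along the axis.

- **$m=1/4$.** Now $b_1=b_2$, and $F$ is asymptotic to a nonzero multiple of $(z-b_1)^{4/3}$. As before, $D$ has the same sign on the axis on both sides of $b_1$. So at least two arcs leave $b_1$, and we conclude as in the previous case.

In case (III) with $s<s_c$, take $\Sigma=[0,b]$; we choose the rest of $\gamma$ below. In every case $\nabla D\ne0$ along the interior of the nonreal arc of $\Sigma$.

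Continue the root $u_1(z)$ that tends to $e^{-i\phi}$ from $z=\infty$ to the simply connected complement of $\Sigma$ in the sphere. It stays in $\mathbb H_-$ and does not branch, since either event would require $z\in\{0,b,b_1,b_2\}$. On $\mathbb H\setminus\Sigma$, let $u_0$ be the other root in $\mathbb H_-$.

Near $0$ the roots are asymptotic to the cube roots of $K/z$, and $u_1$ is nonreal on both real half-axes. So $u_0$ and $u_1$ are exchanged across $\Sigma$ near $0$, and hence along its whole nonreal arc. By (10), $W(u_1)-W(u_0)>0$ on both sides of $\Sigma$ near $0$. This persists along the arc, since $\nabla D\neq0$.

Define $\Phi=W(u_1)$. It is continuous on $\mathbb C$ and harmonic off $\Sigma$. Across the nonreal arc it is the larger of two harmonic branches of $W$, and $W(u_0)$ is the smaller.

Near $(b_1,b_2)$, we have $u_1=v_3$ and $u_0=v_1$ above the axis, and $u_1=v_2$ below it. The ordering of the $\xi(v_i)$ gives $\Phi=\max(W(v_2),W(v_3))$ there.

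Thus $\Phi$ is subharmonic on $\mathbb C$. By (8), $U=\Phi+\operatorname{Re}V-\ell$ is the potential of a positive measure $\mu$ of mass $s$ on $\Sigma$.

The sum of $\xi$ over the three roots is rational in $z$, and is $O(z^{-2/3})$ at its only possible finite pole, $z=0$. By (8) it equals $2z\cot t-2\eta$. The third root is $\overline{u_1(\bar z)}$, so integration gives
$$W(u_0)=-U(z)+U(\bar z)=-G.$$
Therefore $\Phi+G=W(u_1)-W(u_0)$, and (S2) holds. The function in (S3) is $\min(W(v_1),W(v_2))$, which is superharmonic. For $a>0$, (S1) follows from the choice of $\gamma$ and the sign of $\Phi$ on the real axis.

In case (III), consider the component of $\{\Phi+G<0\}\cap\mathbb H$ just above $b$. It is symmetric about the imaginary axis. By the maximum principle, it is unbounded or it borders a real point where $\Phi<0$. By (8), its unbounded parts are sectors adjacent to the real axis. In either event it contains a path from $b$ to $(x_+,\infty)$, which completes $\gamma$.

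We have constructed a saddle contour for every $s>0$ other than $s_c$.

*6. Evaluation.* By (8) and the definition of $\mu$,
$$\xi(u_1)=\tau z-\eta+i\int\frac{d\mu(w)}{z-w}.$$
The sum of $\xi^2$ over the three roots is rational, and its only finite pole is at most a simple pole at $0$. Its $z^{-2}$ coefficient at infinity therefore vanishes. This says that $\operatorname{Re}\int wV'(w)\,d\mu=s^2/2$.

Put $C=\kappa+\rho(2m-1)$. The parametrization gives $\xi(u_0)\sim CK^3/(3z^2)$, while the sum rule of Step 5 gives $\xi(u_0)\sim2z^{-2}\int\operatorname{Im}w\,d\mu$. Since $\operatorname{Re}V=\frac12\operatorname{Re}(wV')+\frac\eta2\operatorname{Im}w$, we find
$$E(s)=s\ell+\frac{s^2}4+\frac{\eta CK^3}{12}.\tag{15}$$
In all three cases, $E$ is continuous in $s$ and tends to $0$ as $s\to0$.

We now show that $E'=2\ell$. Equations (8) and (12) give $\ell'=\ln(4m/K)$. They also give
$$\partial_s\int V\,d\mu=V_0,\qquad V_0=\frac1{2\pi i}\oint V\,d\ln\zeta,$$
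where the integral is over a large circle in $z$, on the branch $u_1$.

By (7), $\Omega-is\ln\zeta$ is a Laurent polynomial in $\zeta$ that is real on $|\zeta|=1$. Its constant term is therefore real. By (8), the imaginary part of that term is $-\operatorname{Re}V_0+\ell-s\ell'$. Hence
$$E'=\ell+s\ell'+\operatorname{Re}V_0=2\ell .$$

We have $N^{-2}\ln D_N=\int_0^1N^{-1}\ln h_{\lfloor sN\rfloor}\,ds$. Parts (b) and (c) of the Lemma and Fatou's lemma give
$$\liminf N^{-2}\ln D_N\ge-2\int_0^1\ell\,ds=-E(1).$$
Part (a) gives the matching upper bound, except when $t=\pi/2$ and $y=y_c$. Combining this with (5), (9) and (15) at $s=1$, we obtain
$$-\lim_{N\to\infty}\frac{\ln\mathcal P_N}{N^2}=\frac12\ln\frac{8m^2}{K^2}+\frac{\eta K\sigma}2+\frac{\eta CK^3}{12}.$$
Substituting (I), (II) and (III) yields (2), (3) and (4), respectively. The point $y=y_c$ follows because $\mathcal P_N$ is monotone in $y$ and $\Theta$ is continuous. This proves Theorems 1 and 2. ∎

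*Conclusions -* We obtained the exact large deviation function for two successive tests of the leftmost trapped fermion, the first with its threshold at the center of the trap. The result covers all delays $0<t<\pi$ when $y=0$, and all thresholds $y$ when $t=\pi/2$. At the transition of order $5/2$, the arc $\Sigma$ ceases to be a vertical segment and loses its reflection symmetry, as a zero of $\mathcal N$ reaches its endpoint.

We have not treated the rest of the $(t,y)$ plane, an off-center first threshold, or the $k$th fermion with $k$ proportional to $N$. The Lemma holds for all $t\in(0,\pi)$ and all $y$, but we have constructed its contours only in the cases stated. A two-time version of the full rate function of [1] remains open.
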